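# Exact Client Exponents for Correcting Mild Class Imbalance from One-Shot Label Scores in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** The HW-DPFL algorithm of Tan, Wu and Tao weights each client by one score, the Hellinger distance from its label distribution to the uniform distribution. We determine how far this design can be improved by changing the score. In our model, an unknown half of the $C$ classes have mean volume $1+h$, the others have mean volume $1-h$, and volumes are independent draws from an exponential family. We let $h\to0$ with $h^2C/\ln C\to\infty$. Scores are sent once without feedback, and weights are nonnegative functions of the scores. To remove a fixed fraction $\theta$ of the imbalance, every score that ignores class identities, including the Hellinger distance, needs $e^{\Omega(C)}$ clients. A randomized one-bit score needs only $\exp((1+o(1))\lambda\theta hC)$ clients, for an explicit $\lambda$, and no score of $o(hC)$ bits has a smaller exponent. When each client holds a random half of the classes, we also find the exact exponent for every message length $o(C)$ and every local privacy level $h^2C\ll\varepsilon\ll C$.

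**Keywords:** federated learning; Hellinger distance; local differential privacy; non-IID data; lower bounds

**MSC:** 68T05; 94A15; 60F10

## 1. Introduction

Federated learning (FL) trains a model by averaging the updates of many clients [1]. If the pooled labels are imbalanced, the server can try to compensate through the aggregation weights. FedPALS [2] does this by collecting all label histograms and choosing a mixture close to the target distribution. Because histograms are sensitive, other methods collect less. HW-DPFL [3] uses only the Hellinger distance from each client's labels to a balanced distribution, and FedDisco [4] uses a similar discrepancy together with the dataset size. These papers analyze particular rules. They do not determine what the best short or private score can achieve.

We measure a score by the number of clients it needs to rebalance the labels. With full histograms, this is a standard large-deviation problem, closely related to thresholds for random convex hulls [5] and importance sampling [6]. With restricted scores, a new obstacle appears: the client knows its data but not which classes are globally scarce, while the server can learn the scarce classes but cannot see the data. We know of no earlier determination of the resulting cost.

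Our contributions, all for the model of Sections 2 and 3, are the following:

(1) Scores that are invariant under relabeling the classes need $e^{\Omega(C)}$ clients, however the server processes them. This covers the scores of [3,4].

(2) One randomized bit reduces the exponent to $\lambda\theta hC$. This is optimal, including the constant, among scores of $o(hC)$ bits.

(3) In the half-label model, we obtain the exact trade-offs between the number of clients and the message length or privacy level, in the ranges stated in the abstract.

The lower bounds rest on a sharp estimate of the correlation that survives when two random vectors are conditioned separately. Such conditioning on rectangles is central to work on the Gap-Hamming problem [7] and on correlation estimation [8], which bound communication rather than the number of clients. Our proof uses the past–future conditioning of Csiszár and Körner [9]. The upper bounds use rejection sampling from a shared codebook, as in [10].

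Section 2 gives the preliminaries and Section 3 the system model. Sections 4 and 5 prove the lower and upper bounds, and Section 6 derives a consequence for training. Sections 7 and 8 contain the discussion and conclusions.

## 2. Preliminary

Logarithms are natural, $D$ is relative entropy, and $a\ll b$ means $a=o(b)$.

### 2.1. Federated Learning

Client $k\in\{1,\dots,N\}$ holds a volume $X_{kc}\ge0$ of class $c$. Write $|X_k|=\sum_cX_{kc}$ and $u=(1/C,\dots,1/C)$. The client's label distribution is $p_k=X_k/|X_k|$, with $p_k=u$ if $X_k=0$.

Under label skew, its objective is the $p_k$-average of the class losses. Weights $\tau_k\ge0$ with sum one therefore define an objective with label distribution
$$q_\tau=\sum_k\tau_kp_k .$$
HW-DPFL takes $\tau_k\propto H(p_k,u)$ within each cohort, where $H(p,q)=\|\sqrt p-\sqrt q\|_2/\sqrt2$.

Let $\mathcal V=\{v\in\{\pm1\}^C:\sum_cv_c=0\}$. For $v\in\mathcal V$ and any distribution $q$, the Cauchy–Schwarz inequality gives
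$$\langle v,q\rangle\le\|q-u\|_1\le\sqrt8\,H(q,u).\tag{1}$$

### 2.2. Differential Privacy and Leakage

**Definition 1.** *A score channel $W(z|x)$ with finitely many outputs has leakage at most $B$ if $\sum_z\sup_xW(z|x)\le e^B$ [11]. It is $\varepsilon$-locally differentially private ($\varepsilon$-LDP) if $W(z|x)\le e^\varepsilon W(z|x')$ for all $z,x,x'$ [12].*

A score with at most $e^B$ values has leakage at most $B$. The LDP condition protects the whole histogram. A score is *symmetric* if its law depends only on the sorted entries of $x$. Symmetric scores may be real-valued.

### 2.3. Non-IID Data

Let $\nu$ be a law on $[0,\infty)$ with mean $1$ and variance $\sigma^2>0$. We require that
$$\Lambda(t)=\ln\int e^{t(x-1)}\nu(dx)$$
be finite exactly on an open interval containing $0$. Define $t_\pm$ by $\Lambda'(t_\pm)=\pm h$, and let $\nu_\pm(dx)\propto e^{t_\pm x}\nu(dx)$. These laws have means $1\pm h$.

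**Assumption 1.** *For an unknown $v\in\mathcal V$, the $X_{kc}$ are independent with laws $\nu_{v_c}$.*

**Assumption 2.** *The law $\nu$ and the target $\theta\in(0,1)$ are fixed, $C\to\infty$ through even integers, $h\to0$, and $h^2C/\ln C\to\infty$.*

Both assumptions hold throughout. Two examples correspond to common benchmarks [13]:

- In the *Dirichlet model*, $\nu$ is Gamma with shape $\alpha$. This is the large-population form of splitting each class among clients in Dirichlet$(\alpha)$ proportions.
- In the *half-label model*, $\nu$ is uniform on $\{0,2\}$. A client holds class $c$ with probability $(1+hv_c)/2$.

Write $P_v$ for the law of one client's vector $X$. The pooled label distribution is $q_v=(1+hv)/C$, and $H(q_v,u)=(1+o(1))h/\sqrt8$. We have
$$\frac{d\nu_+}{d\nu_-}(x)\propto e^{\Delta x},\qquad \Delta=t_+-t_-=(2+o(1))\frac h{\sigma^2}.\tag{2}$$
For fixed $\gamma>0$, Chernoff's bound gives, uniformly over $v\in\{\pm1\}^C$,
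$$P_v\big(\big||X|-C\big|>\gamma C\big)\le e^{-\Omega(C)}.\tag{3}$$

Finally, put
$$d(r)=\tfrac{1+r}2\ln(1+r)+\tfrac{1-r}2\ln(1-r)\ge r^2/2,$$
$$\lambda=\sup\{s\ge0:\Lambda(sr)\le d(r)\text{ for all }r\in[-1,1]\}.\tag{4}$$
Expansion at zero shows that $0<\lambda\le1/\sigma$. In the half-label model, $\lambda=1$. In the Dirichlet model with $\alpha=1/2$, numerically $\lambda\approx0.45$.

## 3. System Model

All parties know $C,h,\nu,\theta$ and share randomness $\omega$ independent of the data. Client $k$ sends one score $Z_k$ through a channel that may depend on $k$ and $\omega$, but not on $v$ or other messages. The server chooses $\tau$ from $\omega$ and the scores. The protocol *succeeds* if
$$\mathbb E_vH(q_\tau,u)\le(1-\theta)H(q_v,u)\qquad\text{for every }v\in\mathcal V.$$
For a class of scores, let $N^*$ be the least number of clients with which some protocol succeeds. Table 1 collects our results.

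**Table 1.** The value of $\ln N^*$. Except in the first row, entries are exact up to a factor $1+o(1)$.

| Scores | Model | $\ln N^*$ |
|---|---|---|
| Symmetric | any $\nu$ | $\Theta(C)$ |
| Leakage $\ln2\le B\ll hC$ | any $\nu$ | $\lambda\theta hC$ |
| Leakage $\ln2\le B\le\theta hC/2$ | half-label | $\theta hC-B$ |
| Leakage $\theta hC/2\le B\ll C$ | half-label | $\theta^2h^2C^2/(4B)$ |
| $\varepsilon$-LDP, $h^2C\ll\varepsilon\ll C$ | half-label | $\theta^2h^2C^2/(4\varepsilon)$ |
| Full histogram (standard) | any $\nu$ | $\theta^2h^2C/(2\sigma^2)$ |

For example, if $h=C^{-1/3}$, then symmetric scores, one-bit scores and full histograms have exponents of order $C$, $C^{2/3}$ and $C^{1/3}$.

In the following algorithm, a client reports a random direction in which its histogram is unusually extreme. The server keeps the clients whose directions oppose the global imbalance.

**Algorithm 1: Random-codebook weighting**

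*Input:* a law for codewords $S$, a function $\ell(S,x)\ge0$, a level $a$, a size $J$, and sets $\mathcal T_v$ of codewords.

1. Assign $C^2$ probing clients to each class $c$. Each sends the bit $1$ with probability $\frac13\big(1+\frac{X_c}{1+X_c}\big)$.
2. Give every other client its own independent public codewords $S_1,\dots,S_J$. It accepts each independently with probability $\chi(S_j,X)=\min\{1,e^{-a}\ell(S_j,X)\}$. It sends the first accepted index, or $0$ if there is none.
3. The server estimates $v$ by $\hat v$ from the probing bits. It *marks* the clients that report a codeword in $\mathcal T_{\hat v}$.
4. The first $C^2$ marked clients receive equal weights. If estimation or marking fails, all clients receive equal weights.

## 4. Lower Bound Analysis

Let $V$ be uniform on $\mathcal V$. Each lower bound establishes that, for some fixed $\theta_1<\theta$ and all large $C$,
$$\mathbb E\langle V,q_\tau\rangle\ge(1-\theta_1)h\quad\text{for every protocol, even if the server knows }V.\tag{5}$$
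By (1), this rules out success.

**Lemma 1.** *Fix $\theta_0<\theta$. Let $Y_k$ determine $Z_k$, with the pairs $(X_k,Y_k)$ independent given $(V,\omega)$. Suppose that each*
$$\mu_k=\mathbb E[\langle V,p_k\rangle\mid V,\omega,Y_k]$$
*is below $(1-\theta_0)h$ with probability at most $e^{-L}$. Then (5) holds for $N\le e^L/C$.*

**Proof of Lemma 1.** We have $\mathbb E\langle V,q_\tau\rangle=\mathbb E\sum_k\tau_k\mu_k$ and $|\mu_k|\le1$. A union bound shows that this is at least $(1-\theta_0)h-2/C$, and $1/C=o(h)$. □

### 4.1. Symmetric Scores

**Theorem 1.** *There is $c_0=c_0(\nu,\theta)>0$ such that (5) holds for symmetric scores whenever $N\le e^{c_0C}$.*

**Proof of Theorem 1.** Pair the positive classes of $V$ with its negative classes. Let $Y_k$ consist of $Z_k$ and the $C/2$ unordered pairs of volumes. These pairs determine the sorted histogram, so $Z_k$ adds no information about $X_k$.

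By (2), in a pair with gap $D_i$, the larger volume belongs to the positive class with odds $e^{\Delta D_i}$. Hence, for $X_k\neq0$,
$$\mu_k=\frac1{|X_k|}\sum_{i=1}^{C/2}D_i\tanh(\Delta D_i/2).\tag{6}$$
For fixed $M$, each summand is at least $(1-o(1))\frac\Delta2\min\{D_i,M\}^2$. The gaps are i.i.d., and $\mathbb E\min\{D_i,M\}^2$ tends to $2\sigma^2$ as first $C\to\infty$ and then $M\to\infty$.

Take $M$ large. Hoeffding's inequality, (2) and (3) give $\mu_k\ge(1-\theta/2)h$ except with probability $e^{-\Omega(C)}$. Now apply Lemma 1. □

### 4.2. Correlation on a Rectangle

Let $P$ be the joint law under which $V$ is uniform on all of $\{\pm1\}^C$ and $X\sim P_V$. The next lemma is our main tool.

**Lemma 2.** *Let $f(x),g(v)\in[0,1]$, where $f$ has bounded support, $g$ vanishes outside $\mathcal V$, and $\mathbb E_Pfg>0$. Define*
$$Q=\frac{fg\,P}{\mathbb E_Pfg},\qquad a=\max_{v\in\{\pm1\}^C}\ln\frac1{\mathbb E_vf},\qquad b=\ln\frac{\mathbb E_Pf}{\mathbb E_Pfg}.$$
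*Fix $\theta_2\in(0,1)$ and $K>0$. Let $s,\kappa>0$, possibly depending on $C$, satisfy*
$$\Lambda(t_\pm+\xi)-\Lambda(t_\pm)\le\kappa\,d(\xi/s)+Kh|\xi|\qquad(|\xi|\le s).\tag{7}$$
*If $a+b=o(C)$ and $\mathbb E_Q\langle V,X\rangle\le(1-\theta_2)hC$, then*
$$s(\theta_2-o(1))hC\le a+\kappa\big(b+O(h^2C)\big).\tag{8}$$

The proof is in Appendix A. Condition (7) holds in the two situations that we need:

- For any $\nu$ and fixed $0<s<\lambda$, it holds with $\kappa=1$. This follows from (4), since $t_\pm=O(h)$ and $\Lambda''$ is bounded near $[-s,s]$.
- In the half-label model, it holds for every $s$ with $\kappa=s^2$ and $K=1$. Hoeffding's lemma bounds its left side by $h|\xi|+\xi^2/2$.

### 4.3. Short and Private Scores

**Theorem 2.** *Consider the following cases.*

*(a) The law $\nu$ is arbitrary, the leakage is at most $B$ with $\ln2\le B\ll hC$, and $\Phi=\lambda\theta hC$.*

*(b) The model is half-label, the leakage is at most $B$ with $\ln2\le B\ll C$, and*
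$$\Phi=\begin{cases}\theta hC-B,&B\le\theta hC/2,\\ \theta^2h^2C^2/(4B),&B\ge\theta hC/2.\end{cases}$$

*(c) The model is half-label, the scores are $\varepsilon$-LDP with $h^2C\ll\varepsilon\ll C$, and $\Phi=\theta^2h^2C^2/(4\varepsilon)$.*

*In each case and for every fixed $\zeta\in(0,1)$, (5) holds whenever $\ln N\le(1-\zeta)\Phi$.*

**Proof of Theorem 2.** In all cases, $\ln C\ll\Phi\ll C$. Set $L=(1-\zeta/2)\Phi$, and write $B=\varepsilon$ in case (c). Choose:

- in (a), $s=(1-\zeta/8)\lambda$ and $\kappa=1$;
- in (b), $s=\max\{1,2B/(\theta hC)\}$ and $\kappa=s^2$;
- in (c), $s=2B/(\theta hC)$ and $\kappa=s^2$.

In (b) and (c), $B+\kappa\Phi=s\theta hC$ and $\kappa\Phi\ge s\theta hC/2$. Thus in all three cases, for large $C$,
$$B+\kappa L\le(1-\zeta/4)s\theta hC,\qquad \kappa h=o(s).\tag{9}$$
Fix $\theta_0<\theta$ and $\gamma\in(0,1/3)$ so that $\theta_2:=1-(1-\theta_0)(1+\gamma)>(1-\zeta/4)\theta$.

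*Forming rectangles.* Fix $\omega$ and a client with channel $W$. Let $A=\{x:||x|-C|\le\gamma C\}$. Call $(z,v)$ *bad* if $v\in\mathcal V$ and
$$\mathbb E_v[\langle v,p\rangle\mid Z=z,\,X\in A]<(1-\theta_0)h.$$
Outputs that never occur in a bad pair can be ignored. For the others, put $\pi_z=\sup_xW(z|x)$ and
$$f_z(x)=\frac{W(z|x)}{\pi_z}\,\frac{(1-\gamma)C}{|x|}\,1_A(x),\qquad g_z(v)=1\{(z,v)\text{ is bad}\}.$$
For a bad pair,
$$\mathbb E_v[f_z\langle v,X\rangle]\le(1-\theta_0)h\,\mathbb E_v[f_z|X|]\le(1-\theta_2)hC\,\mathbb E_vf_z.$$
So $(f_z,g_z)$ satisfies the correlation hypothesis of Lemma 2.

Define $a_z=-\ln\mathbb E_Pf_z$ and $b_z=\ln(\mathbb E_Pf_z/\mathbb E_Pf_zg_z)$. Since $(1-\gamma)C/|x|\in[1/2,1]$ on $A$,
$$P(Z=z,\ X\in A,\ (z,V)\text{ bad})\le2\pi_ze^{-a_z-b_z},\qquad \pi_ze^{-a_z}\le P(Z=z).\tag{10}$$

*Bounding each rectangle.* We claim that, for large $C$, every $z$ has $b_z\ge L$ or, in cases (a) and (b), $a_z+b_z\ge B+L$. Suppose this fails along a subsequence, and let $a$ be the quantity of Lemma 2 for $f_z$.

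In (a) and (b), put $\beta=h^{-1/2}$. Taylor expansion of $\Lambda$ gives
$$\ln\mathbb E_v(dP_{v'}/dP_v)^\beta=O(\beta^2h^2C)$$
for all sign vectors $v,v'$. Hölder's inequality then yields
$$\mathbb E_{v'}f_z\le(\mathbb E_vf_z)^{1-\sqrt h}\,e^{O(h^{3/2}C)}.$$
Averaging over $v'$ shows that $a\le(1+o(1))a_z+o(hC)$. Here $\kappa\ge1$, $s$ is bounded below, and $a_z\le B+L\le s\theta hC$. Therefore
$$a+\kappa b_z\le B+\kappa L+o(shC).$$

In (c), privacy and (3) give $\mathbb E_vf_z\ge e^{-\varepsilon}/4$, so the same inequality holds. In all cases, $a+b_z=o(C)$. Now (8) and (9) give $\theta_2\le(1-\zeta/4)\theta+o(1)$, a contradiction.

*Summing.* Sum (10) over $z$. Use $\sum_zP(Z=z)=1$ for outputs with $b_z\ge L$, and $\sum_z\pi_z\le e^B$ for the rest. The total is at most $4e^{-L}$.

Conditioning on $V\in\mathcal V$ multiplies this by at most $C+1$. Add the probability in (3) and apply Lemma 1 with $Y_k=(Z_k,1_A(X_k))$. Since $\ln C\ll\Phi\ll C$, the theorem follows. □

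## 5. Upper Bound Analysis

Fix $\theta'\in(\theta,1)$.

**Lemma 3.** *Suppose that, given $v$, the server can mark clients independently by a common rule such that:*

*(i) a client is marked with probability at least $e^{-L}$;*

*(ii) the law of a marked client's $X$ is invariant under permutations preserving $v$;*

*(iii) $|\mathbb E_v[\langle v,p\rangle\mid\text{marked}]|\le(1-\theta'+o(1))h$.*

*Then $C^3+\lceil2C^2e^L\rceil$ clients suffice for large $C$. The $C^3$ probing clients are unnecessary if the rule does not use $v$.*

*Condition (iii) holds if the marked law is a mixture of laws, each with density at most $2$ relative to a product law $Q$ that has bounded coordinate variances and satisfies, uniformly,*
$$\mathbb E_Q\langle v,X\rangle=(1-\theta'+o(1))hC,\qquad \mathbb E_Q|X|=(1+o(1))C.\tag{11}$$

The proof is in Appendix B.

**Theorem 3.** *In each case of Theorem 2, $\ln N^*=(1+o(1))\Phi$. In case (a), one bit per client attains this exponent. For symmetric scores, $\ln N^*=\Theta(C)$.*

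**Proof of Theorem 3.** Only the upper bounds remain. We first analyze Algorithm 1 in general.

For $S\in\mathcal T_v$, put $G_S=\mathbb E_v\ell(S,X)$ and $Q_S=\ell(S,\cdot)P_v/G_S$. In both constructions below, $Q_S$ is a product law with bounded variances that satisfies (11). We choose $a$ so that $Q_S(\ell\le e^a)\ge1/2$. Since
$$\chi(S,\cdot)P_v=e^{-a}G_S\min\{1,e^a/\ell\}\,Q_S,$$
the law of $X$ given acceptance of $S$ has density at most $2$ relative to $Q_S$.

Reporting the first accepted index multiplies the joint law of an accepted pair $(S,x)$ by $\sum_{j=0}^{J-1}(1-\bar\chi(x))^j$, where $\bar\chi(x)=\mathbb E_S\chi(S,x)$. This factor is $1$ in the first construction, where $J=1$. In the second, $\bar\chi$ is a constant at most $e^{-a}$, so the factor is a constant at least $\frac12\min\{J,e^a\}$.

Both constructions commute with permutations of the classes. Thus Lemma 3 applies, with marking probability at least
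$$\tfrac14\Pr(S\in\mathcal T_v)\,\min_{S\in\mathcal T_v}G_S\cdot\min\{1,Je^{-a}\}.\tag{12}$$

**Case (a).** Fix $s>\lambda$. There is $r\in(-1,1)$ such that $\xi=sr$ satisfies $d(r)<\Lambda(\xi)<\infty$. This follows from (4) and continuity, because $\Lambda$ tends to infinity at any finite endpoint of its domain.

Put $y=\Lambda'(\xi)$ and $I=\xi y-\Lambda(\xi)$. Then $ry>0$ and
$$I+d(r)<sry.$$
Take $J=1$ and $m=\lceil\theta'hC/(ry)\rceil$. Let $S$ be a uniform set of $m$ classes, and define
$$\ell(S,x)=\exp\sum_{c\in S}\big(\xi(x_c-1)-\Lambda(\xi)\big).$$
Let $\mathcal T_v$ consist of the sets with exactly $m_+=\lfloor m(1-r)/2\rfloor$ positive classes. Then
$$\Pr(S\in\mathcal T_v)\ge\binom m{m_+}\Big(\frac12-\frac mC\Big)^m=e^{-md(r)+o(m)},\qquad G_S=e^{O(hm)}.$$

Under $Q_S$, the mean of each coordinate in $S$ is shifted by $y+O(h)$, and the other coordinates are unchanged. Hence $\mathbb E_{Q_S}\langle v,X\rangle=hC-mry+o(hC)$ and $\mathbb E_{Q_S}|X|=C+O(m)$, which give (11). By Chebyshev's inequality, we may take $a=mI+o(m)$.

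Lemma 3 and (12) yield
$$\ln N^*\le m(I+d(r))+o(m)\le(1+o(1))s\theta'hC.$$
Let $s\downarrow\lambda$ and $\theta'\downarrow\theta$.

**The half-label construction.** Choose $t$ with $h\ll t\ll1$, and put $r=\theta'h/t$, so that $h\ll r\ll1$. Let $S$ be uniform on $\{\pm1\}^C$, and define
$$\ell(S,x)=\prod_c\big(1+tS_c(x_c-1)\big).$$
Sign symmetry makes $\bar\chi$ constant, and $\mathbb E_S\ell=1$ gives $\bar\chi\le e^{-a}$.

Let $\mathcal T_v$ consist of the $S$ for which $\langle S,v\rangle$ equals a fixed attainable value nearest to $-rC$. For these codewords,
$$\Pr(S\in\mathcal T_v)=e^{-(1+o(1))Cr^2/2},\qquad G_S=\prod_c(1+htv_cS_c)\ge e^{-O(h^2C)},$$
$$\mathbb E_{Q_S}(X_c-1)=\frac{hv_c+tS_c}{1+htv_cS_c}=hv_c+tS_c+O(ht^2).$$
The last formula gives (11) and $\mathbb E_{Q_S}\langle S,X-1\rangle=(1+o(1))tC$. Also,
$$\ln\ell=\langle S,X-1\rangle\operatorname{artanh}t+\tfrac C2\ln(1-t^2).$$
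By Chebyshev's inequality, we may take $a=(1+o(1))Ct^2/2$. Therefore
$$\ln N^*\le(1+o(1))Cr^2/2+(a-\ln J)_+.\tag{13}$$

**Case (b).** Fix a small $\zeta>0$. Take $J=\lfloor e^B\rfloor-1\ge e^B/3$ and
$$Ct^2/2=\max\{\theta'hC/2,\ (1-\zeta)B\}.$$
If the second entry attains the maximum, then $a\le\ln J$ for large $C$. The right side of (13) is then $(1+o(1))\theta'^2h^2C^2/(4(1-\zeta)B)$.

Otherwise $t=r$, and the right side is $\theta'hC/2+(\theta'hC/2-B)_++o(hC)$. Letting $\zeta\downarrow0$ and $\theta'\downarrow\theta$ gives $\Phi$ in both cases.

**Case (c).** Take $Ct^2/2=(1-2\zeta)\varepsilon$ and $J=\lceil e^{(1-\zeta)\varepsilon}\rceil$. Apply randomized response: with probability $(J+1)/(e^\varepsilon+J)=O(e^{-\zeta\varepsilon})$, replace the index by a uniform element of $\{0,\dots,J\}$. The resulting score is $\varepsilon$-LDP for every codebook. The probing bits are $(\ln2)$-LDP.

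A replaced index is marked with probability at most $\Pr(S\in\mathcal T_v)$. By (12), replaced indices make up a fraction at most $e^{-\zeta\varepsilon+O(h^2C)}=o(h)$ of the marked law. The hypotheses of Lemma 3 therefore survive, and (13) gives
$$\ln N^*\le(1+o(1))\frac{\theta'^2h^2C^2}{4(1-2\zeta)\varepsilon}.$$
Again let $\zeta\downarrow0$ and $\theta'\downarrow\theta$.

**Symmetric scores.** Choose $x_0>0$ in the support of $\nu$. Each client reports whether all its volumes lie in $[x_0-\delta,x_0+\delta]$, and is marked if they do. For fixed $\delta>0$, this has probability $e^{-O(C)}$.

By (6), the marked mean of $\langle v,p\rangle$ lies in $[0,\Delta\delta^2/(x_0-\delta)]$. For small $\delta$, Lemma 3 applies without probing clients. □

For comparison, we record the standard exponent for full information (cf. [5,6]).

**Proposition 1.** *With full histograms, $\ln N^*=(1+o(1))\theta^2h^2C/(2\sigma^2)$. One bit per client attains this exponent if the server may broadcast $\hat v$ after the probing step.*

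**Proof of Proposition 1.** For fixed $\theta_2<\theta$, Chernoff's bound gives
$$P_v\big(\langle v,X\rangle\le(1-\theta_2)hC\big)\le e^{-(1-o(1))\theta_2^2h^2C/(2\sigma^2)}.$$
Together with (3) and Lemma 1, with $Y_k=X_k$, this proves the lower bound.

For the upper bound, let $Q$ be the law $P_v$ with $h$ replaced by $(1-\theta')h$. Under $Q$, the variable $\ln(dQ/dP_v)$ has mean $(1+o(1))\theta'^2h^2C/(2\sigma^2)$ and variance $O(h^2C)$. Let $a$ be its mean plus two standard deviations.

Mark a client with probability $\min\{1,e^{-a}dQ/dP_v\}$ and apply Lemma 3. A client that knows $v$ can perform this test itself and send the outcome. □

## 6. Convergence Analysis

The convergence proof in [3] works with the $\tau$-weighted objective. Our lower bounds give an error floor for the balanced objective.

Take the loss $\frac12\|w-e_y\|^2$ for label $y$, where $e_y$ is a standard basis vector. It is $1$-smooth and $1$-strongly convex. The excess balanced risk of $w$ is $\frac12\|w-u\|^2$, which equals $h^2/(2C)$ at the minimizer of the pooled objective.

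**Corollary 1.** *Let the scores and $N$ satisfy Theorem 1 or Theorem 2. Starting from $w_0=u$, run $T$ rounds with $E$ unclipped, unbiased local SGD steps of size $\eta\in(0,1]$ and mean-zero privacy noise. Let the cohorts and weights in each round be any functions of $\omega$ and the scores. For large $C$ and some $v\in\mathcal V$,*
$$\mathbb E_v\tfrac12\|w_T-u\|^2\ge\big(1-(1-\eta)^{ET}\big)^2(1-\theta)^2\frac{h^2}{2C}.$$

**Proof of Corollary 1.** Put $\rho=1-(1-\eta)^E$. Given the data, the scores and $\omega$, the mean model obeys
$$\bar w_j=(1-\rho)\bar w_{j-1}+\rho\,q_{\tau^{(j)}}.$$
Applying (5) in each round gives $\mathbb E\langle V,w_T\rangle\ge(1-(1-\rho)^T)(1-\theta)h$. Now use $\|w-u\|^2\ge\langle V,w\rangle^2/C$ and Jensen's inequality. □

## 7. Discussion

The Hellinger score loses class identities, and Theorem 1 shows that neither greater precision nor a different weighting formula repairs this loss. A single bit about a random set of classes reduces the exponent by a factor of order $1/h$. A further factor of the same order separates that bit from full information.

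The optimal bit is compatible with the record-level privacy used in [3]. Suppose one unit of volume represents $n_0$ records. In case (a), replacing a record changes $\ln\chi$ by at most $2|\xi|/n_0$. If the client accepts with probability $\chi/2$, both outputs obey this likelihood-ratio bound, and the number of clients needed at most doubles. The probing bits satisfy the corresponding bound with $1/n_0$.

The results are asymptotic and concern independent volumes with a mild, two-level imbalance. They do not cover signed weights, reweighting of records within a client, or weights inferred from model updates. Proposition 1 shows that the absence of feedback is essential. For general $\nu$, we have not determined the exponent when $B$ is of order $hC$ or larger, or under LDP.

## 8. Conclusions

In the model studied here, weighting by symmetric scores such as the Hellinger distance needs exponentially many clients in $C$ to remove any fixed fraction of the imbalance. Within the same one-shot design, the exponent can be reduced to $\lambda\theta hC$ with one bit, and no further with $o(hC)$ bits. In the half-label model, Theorem 3 gives the exact benefit of longer messages and the exact cost of local privacy over the stated ranges.

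## Appendix A

**Proof of Lemma 2.** Put $U_c=(X_1,\dots,X_{c-1},V_{c+1},\dots,V_C)$. Let $R$ be the conditional law under $Q$ of $(V_c,X_c)$ given $U_c$. Below, $\overline{\mathbb E}$ averages over a uniform $c$ and over $U_c$ under $Q$.

*Step 1: Each $R$ is a one-coordinate rectangle.* Under $P$, given $(U_c,V_c,X_c)$, the vectors $V_{<c}$ and $X_{>c}$ are independent, and their laws depend only on $U_c$. Consequently,
$$R(v,dx)\propto\psi(v)\,\varphi(x)\,\nu_v(dx)$$
for nonnegative functions $\psi,\varphi$ depending on $U_c$.

Let $R_\pm\propto\varphi\,\nu_\pm$ be the corresponding probability laws, with means $m_\pm$. Define $r=\mathbb E_RV_c$ and $y=\mathbb E_RX_c-1$. Then
$$\mathbb E_R[V_c(X_c-1)]=ry+(1-r^2)\frac{m_+-m_-}2.\tag{A1}$$

*Step 2: Information bounds.* Put
$$k_X=\mathbb E_RD(R_{V_c}\|\nu_{V_c}),\qquad k_V=\mathbb E_RD\big(R(V_c\in\cdot\mid X_c)\,\|\,P(V_c\in\cdot\mid X_c)\big).$$
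Adding conditioning variables can only increase these expected divergences. Add $V_{<c}$ for the first and $X_{>c}$ for the second, and apply the chain rule. With $P^f=fP/\mathbb E_Pf$, this gives
$$C\,\overline{\mathbb E}k_X\le\mathbb E_QD(Q_{X|V}\|P_{X|V})=\mathbb E_Q\ln\frac{f(X)}{\mathbb E_P[f\mid V]}\le a,\tag{A2}$$
$$C\,\overline{\mathbb E}k_V\le\mathbb E_QD(Q_{V|X}\|P_{V|X})\le D(Q\|P^f)\le b.$$
The second line uses $P^f_{V|X}=P_{V|X}$.

By convexity, $d(r)\le k_V+\mathbb E_R\ln(2P(V_c\mid X_c))$. By (2) and the arithmetic–geometric mean inequality,
$$\ln(2P(v\mid x))\le v(\Delta x-c_1)/2$$
for a constant $c_1$. Since $\sum_cV_c=0$ under $Q$, summation gives
$$C\,\overline{\mathbb E}d(r)\le b+\tfrac\Delta2\mathbb E_Q\langle V,X\rangle\le b+O(h^2C).\tag{A3}$$
In particular, $\overline{\mathbb E}r^2$ and $\overline{\mathbb E}k_X$ tend to zero.

*Step 3: The covariance term survives.* Since $dR_+/dR_-\propto e^{\Delta x}$, exchanging $x$ and $x'$ gives
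$$m_+-m_-=\iint_{x>x'}(x-x')\big(1-e^{-\Delta(x-x')}\big)\,R_+(dx)R_-(dx')\ge0.$$
By Markov's inequality, outside an event of probability $o(1)$, both $|r|$ and $k_X$ are uniformly $o(1)$. There both values of $V_c$ have $R$-probability at least $1/4$. Pinsker's inequality then shows that $R_+$ and $R_-$ are within $o(1)$ of $\nu$ in total variation.

Restrict the integral to $x\le M$ and use $1-e^{-z}\ge ze^{-z}$. On the same event,
$$\frac{m_+-m_-}\Delta\ge\iint_{x'<x\le M}(x-x')^2\,\nu(dx)\nu(dx')-o(1).$$
The last integral tends to $\sigma^2$ as $M\to\infty$. By (2), the second term of (A1) therefore has average at least $(1-o(1))h$.

Since $V$ is balanced, the left side of (A1) has average $\mathbb E_Q\langle V,X\rangle/C\le(1-\theta_2)h$. Thus
$$-\overline{\mathbb E}[ry]\ge(\theta_2-o(1))h.\tag{A4}$$

*Step 4: Conclusion.* The variational formula for relative entropy gives
$$\xi(m_v-1)\le D(R_v\|\nu_v)+\Lambda(t_v+\xi)-\Lambda(t_v).$$
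Take $\xi=-sr$, average over $v$ under $R$, and apply (7):
$$-sry\le k_X+\kappa\,d(r)+Khs|r|.$$
Now apply $C\,\overline{\mathbb E}$. Equations (A2)–(A4), together with $\overline{\mathbb E}|r|=o(1)$, give (8). □

## Appendix B

**Proof of Lemma 3.** The probability that a probing bit equals $1$ is a bounded, strictly increasing function of $X_c$. Its covariance with $X_c$ under $\nu$ is positive, so its means under $\nu_+$ and $\nu_-$ differ by $\Omega(h)$. Threshold each class's average at their midpoint. Hoeffding's inequality shows that $\hat v\ne v$ with probability at most $Ce^{-\Omega(h^2C^2)}=o(h)$.

By Chebyshev's inequality, fewer than $C^2$ of the other clients are marked under the true $v$ with probability $O(C^{-2})=o(h)$. Since $H\le1$, these two failures contribute $o(h)$ to the risk.

The selected histograms are i.i.d. By (ii), their mean is $\bar q=(1+h'v)/C$, where $h'=\mathbb E_v[\langle v,p\rangle\mid\text{marked}]$. As $\bar q_c\ge1/(2C)$, their average $q_\tau$ satisfies
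$$\mathbb EH^2(q_\tau,\bar q)\le C\,\mathbb E\|q_\tau-\bar q\|_2^2\le1/C=o(h^2).$$
The triangle inequality and (iii) give $\mathbb EH(q_\tau,u)\le(1-\theta'+o(1))h/\sqrt8$. This proves success.

For the last assertion, put $\bar m=\mathbb E_Q|X|$. Since $\langle v,X\rangle=\langle v,p\rangle|X|$,
$$\Big|\langle v,p\rangle-\frac{\langle v,X\rangle}{\bar m}\Big|\le\Big|1-\frac{|X|}{\bar m}\Big|.$$
Both $|X|$ and $\langle v,X\rangle$ have variance $O(C)$ under $Q$. By (11),
$$\mathbb E_Q\big|\langle v,p\rangle-(1-\theta')h\big|=o(h)+O(C^{-1/2})=o(h).$$
Multiplying by a density at most $2$ and taking mixtures preserve this estimate. □
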